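# Supercooled Warm Starts: Hysteresis in Variational Ground-State Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warm-started Variational Quantum Eigensolver (VQE) that follows $H(x)=H_0+xH_1$ can stay on the wrong branch after a level crossing. We ask how far beyond the crossing this lasts. For first-order crossings of translation-invariant spin chains, we find the asymptotically exact answer for the best possible ansatz. If light cones contain $R$ sites, the lowest barrier between the branches is $\sigma(1-x/x_*)^2$, and it disappears at the overshoot $x_*=\sigma/(\mu R)$. Here $\sigma$ is the energy of a pair of domain walls and $\mu$ is the jump of $\langle H_1\rangle$ per site. The law holds for large $R$ on rings whose length is a large fixed multiple of $R$, and it needs no solvability or perturbative assumption. For Ising models we obtain sharp results uniformly in the system size, including in two dimensions. Meta-VQE behaves differently. With polynomial encodings, every stationary point of its loss obeys an equal-area rule, so training cannot stop at a hysteretic solution that is accurate at both ends of the training window.

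## I. Introduction

One way to train a variational circuit on a hard Hamiltonian is to approach that Hamiltonian gradually, reusing the optimized parameters at each step. Puig, Casas, Cervera-Lierta, Holmes and Pérez-Salinas [1] proved that this strategy keeps the loss variance large while the spectral gap is open, both for VQE and for Meta-VQE [2]. Žunkovič et al. [3] proved convergence for VQE under additional regularity assumptions, again with an open gap.

These guarantees end at a level crossing. In the simulations of Ref. [1], both algorithms continue along the old branch. Its authors ask how commonly the old and new minima are joined by a descending path, called a *fertile valley* in Ref. [4].

A sweep does not have to stop at the crossing, however. As it continues, the old branch becomes less and less favorable, much as a liquid does when cooled below its freezing point. This suggests a quantitative question: *how far past a crossing must a warm start be driven before it can change branch?*

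In this work we answer the question for first-order crossings. For VQE, the smallest possible overshoot is set by the size of the circuit's light cones and by two constants of the Hamiltonian. Below this overshoot every ansatz traps a descending optimizer. Above it, a suitable ansatz has a fertile valley. We also find the height of the barrier throughout the trapped range.

For Meta-VQE the answer changes, because different values of $x$ share parameters. Once the circuit represents each phase at one end of the training window, a misplaced transition inside the window produces a gradient.

## II. Preliminaries

### A. Iterative VQE and Meta-VQE

Let $H(x)=H_0+xH_1$, with the crossing placed at $x=0$. Iterative VQE minimizes

$$\mathcal L(\boldsymbol\theta,x)=\langle\psi|U^\dagger(\boldsymbol\theta)H(x)U(\boldsymbol\theta)|\psi\rangle,\qquad U(\boldsymbol\theta)=\prod_j V_je^{-i\theta_jP_j},$$

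at increasing values $x_1<x_2<\cdots$, starting each time from the previous result. The $V_j$ are fixed unitaries, and the $P_j$ are Hermitian with $P_j^2=1$.

We call a run *descending* if the parameters move continuously and the loss never increases while $x$ is held fixed. Gradient flow is descending. So is gradient descent with a small enough learning rate, once its iterates are joined by line segments.

Meta-VQE trains one circuit for a whole window $I=[x_-,x_+]$ of length $w$. We consider angles that are polynomials in $x$,

$$f_j(x)=\sum_{k=0}^{q_j}\theta_{jk}x^k, \tag{1}$$

with all coefficients trainable. This is the encoding of Ref. [1] with repeated gates and monomial encoding functions. Degree one is the linear encoding of Ref. [2], and higher degrees are used in Ref. [5]. Writing $\langle\cdot\rangle_x$ for expectations in the state prepared at $x$, the loss for uniformly distributed training points is

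$$\mathcal L_{\rm M}(\boldsymbol\theta)=\frac1w\int_I\langle H(x)\rangle_x\,dx .$$

### B. Light cones

Consider a ring of $n$ finite-dimensional sites. Each site may carry ancillas, and the input is a product state over sites.

**Definition 1 (Reach).** A circuit $U$ has *reach* $R$ if, for each site, conjugation by $U$ maps all operators on that site into one interval of $R$ consecutive sites.

A circuit with $L$ layers of nearest-neighbor two-site gates has reach $2L$.

Our lower bound uses only one consequence of this definition: *regions at distance at least $R$ are in a product state*. Indeed, no interval of $R$ sites meets both regions, so their observables pull back to disjoint sets of input sites.

### C. First-order crossings and domain walls

Let $H_0=\sum_ih_i$ and $H_1=\sum_iv_i$, where $h_i$ and $v_i$ are translates of fixed operators $h$ and $v$ to the bond $\{i,i+1\}$.

**Definition 2 (First-order crossing).** There is a *first-order crossing* at $x=0$ if the infinite chain has two pure translation-invariant states $\omega_a,\omega_b$ such that:

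1. The translation-invariant states minimizing $\omega(h)$ are exactly the mixtures of $\omega_a$ and $\omega_b$.
2. Both have zero entropy per site.
3. $\mu:=\omega_a(v)-\omega_b(v)>0$.

Condition 2 is automatic for gapped phases, by the area law [6]. An example is the transverse-field Ising chain anywhere in its ordered phase, with $x$ a longitudinal field [7].

We shift $h$ and $v$ so that $\omega_a(h)=\omega_b(h)=\omega_a(v)=0$. The old phase $a$ then has energy $0$ per site, and the new phase $b$ has energy $-\mu x$ per site.

**Definition 3 (Wall energy).** For $\alpha,\beta\in\{a,b\}$, let $\omega_{\alpha|\beta}$ be the product of $\omega_\alpha$ on the sites $i\le0$ and $\omega_\beta$ on the sites $i\ge1$. Set

$$\sigma_{\alpha\beta}=\inf_{\mathcal N}\ \sum_i\big[\mathcal N(\omega_{\alpha|\beta})\big](h_i),\qquad \sigma=\sigma_{ab}+\sigma_{ba},$$

where $\mathcal N$ ranges over channels acting on finitely many sites. Only finitely many terms of the sum are nonzero.

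Lemma 3 shows that $\sigma\ge0$, and that $\sigma\ge\Delta$ if $\omega_a$ has gap $\Delta$. This is the gap to local excitations of a single phase, which need not close at the crossing.

## III. Main results

### A. Overview

The scale of the answer is suggested by classical nucleation theory. A droplet of the new phase of length $R$ costs $\sigma$ and gains $\mu xR$. Yin, Surace and Lucas [8] built a rigorous theory of quantum metastability on this balance. They call a state metastable if no operator within a region of a given diameter lowers its energy, and they bound its lifetime under Hamiltonian dynamics. Chen et al. [9] study a related notion of local minimum. Bravyi et al. [10] used light cones to bound the energy that symmetric shallow circuits reach on an Ising ring.

These works do not determine the barrier that a variational algorithm faces. A circuit acts everywhere at once, and it can prepare superpositions of droplets that merge with one another. We optimize over all such states, which gives both the constant in the overshoot and the full barrier.

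For Meta-VQE we use a scaling argument of the kind behind variational virial theorems [11], applied to the input $x$. The effect it reveals resembles threshold saturation in spatially coupled codes [12].

### B. The barrier and the switching point of VQE

Assume $\sigma>0$, and define

$$x_*=\frac{\sigma}{\mu R},\qquad \nu=-\frac{\langle H_1\rangle}{\mu R},\qquad g(\nu)=\begin{cases}\nu-\nu^2/4,&0\le\nu\le2,\\ 1,&\nu\ge2.\end{cases}$$

The number $\nu$ measures the amount of new phase in units of one light cone. At $x=tx_*$ the loss is $\langle H_0\rangle-\sigma t\nu$.

**Theorem 1 (Hysteresis of iterative VQE, informal).** *Consider a first-order crossing on a ring of $n=\Lambda R$ sites. Let $R\to\infty$ and then $\Lambda\to\infty$.*

1. *Among states of reach $R$ with a given $\nu>0$, the least value of $\langle H_0\rangle$ tends to $\sigma g(\nu)$.*
2. *For $0\le x<x_*$, the lowest barrier between the phases, over all ansätze of reach $R$, tends to*
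$$\sigma\,(1-x/x_*)^2 .$$
*A descending run that starts accurately in the old phase remains there, whatever its step sizes.*
3. *For $x>x_*$, some ansatz of reach $R$ has a strictly descending path from the old phase to the new one.*

The formal version, with explicit dependence on $\Lambda$, is proved in Appendix B.

The curve $g$ is the same for every model. It is attained by two adjacent blocks, each one light cone long, which enter the new phase independently with probability $\nu/2$. A pair of walls is then present with probability $1-(1-\nu/2)^2=g(\nu)$.

The harder half of the proof shows that no other state does better. We weakly measure the phase at points spaced by slightly more than $R$. This barely changes the energy, and the outcomes are independent. A recovery-map argument then shows that every change of phase between neighboring points costs a full wall energy.

The lower bound does not depend on the number of parameters or ancillas. At depth $L$, it gives an overshoot of at least $\sigma/(2\mu L)$ to leading order, and hence at least $\Delta/(2\mu L)$ for a gapped phase. When both phases are matrix product states, depth-$L$ circuits attain $\sigma/(2\mu L)$.

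The lower bound also covers brickwork circuits with two-site translation symmetry on arbitrarily long rings. Their loss per site stops depending on $n$ once the ring is longer than the light cones.

### C. Ising models at every system size

For the Ising ferromagnet we can fix the depth and let $n$ be arbitrarily large. Let

$$H(x)=\sum_{\langle ij\rangle}\frac{1-Z_iZ_j}{2}-xQ,\qquad Q=\sum_i\frac{1-Z_i}{2},\qquad x\ge 0 .$$

Consider continuous paths from $|0\cdots0\rangle$ to $|1\cdots1\rangle$ through states prepared by $L$ layers of nearest-neighbor two-qubit gates. Let $B_L(x)$ be the infimum, over these paths, of the largest loss along the path.

**Theorem 2 (Ising models).**

1. *On a ring of $n=2LK$ qubits, with $K\ge4$ an integer,*
$$B_L(x)=2\max(1-Lx,0)^2 .$$
2. *On a square torus of side greater than $8L$, if $x<(2+\sqrt2)/(L+1)$, then $B_L(x)$ has a positive lower bound independent of $n$. If $x\ge(2+\sqrt2)/L+C/L^2$, then $B_L(x)=0$. Here $C$ is an absolute constant.*

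The proof is in Appendix C. Part 1 is the law of Theorem 1 with $\sigma=2$, $\mu=1$ and $R=2L$, with no error term. In part 2 the optimal droplet is an octagon inside the diamond-shaped light cone.

### D. Stationary points of Meta-VQE

Now let $H_0$ and $H_1$ be arbitrary Hermitian matrices, and suppose $0\in I$. Let $E(x)$ be the ground energy and $\mathcal E(x)=\langle H(x)\rangle_x-E(x)$ the energy error. Define the mean error and the endpoint error by

$$\overline{\mathcal E}=\frac1w\int_I\mathcal E(x)\,dx,\qquad \mathcal E_{\rm end}=\frac{x_+\mathcal E(x_+)+|x_-|\,\mathcal E(x_-)}{w}.$$

**Theorem 3 (Meta-VQE).** *Consider any ansatz with the encoding (1).*

1. *Every stationary point of $\mathcal L_{\rm M}$ obeys the equal-area rule*
$$\int_I\big(\langle H_1\rangle_x-E'(x)\big)\,dx=\mathcal E(x_+)-\mathcal E(x_-).$$
2. *Suppose that on $[3x_-,3x_+]$ the energy $E$ is within $c$ of a continuous function that is affine on each side of $0$. Put $\mathcal D=\sum_{j,k}k\,\theta_{jk}\,\partial\mathcal L_{\rm M}/\partial\theta_{jk}$. Then, for all parameters,*
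$$\overline{\mathcal E}\le2(\mathcal E_{\rm end}-\mathcal D)+4c,\qquad \mathcal E_{\rm end}-\mathcal D\le2\overline{\mathcal E}+4c .$$
*At a stationary point, $\mathcal D=0$.*

The proof is in Appendix D. Polynomials are closed under shifts of $x$, so the algorithm does not need to know where the crossing is. The constant $c$ accounts for curvature of the branches and for rounding at an avoided crossing. The kink itself contributes nothing, and $c=0$ for the Ising models above.

For example, take an Ising profile that stays in the old phase up to $x_s>0$ and then switches, as a hysteretic VQE sweep does. Its endpoint error is zero, but the integral in part 1 equals $nx_s$. A Meta-VQE circuit that closely approximates this profile is therefore not stationary, at any depth.

Part 2 also gives a gradient bound that involves no gap. Since $-\mathcal D\ge\overline{\mathcal E}/2-\mathcal E_{\rm end}-2c$,

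$$\|\nabla\mathcal L_{\rm M}\|\,\Big(\sum_{j,k}k^2\theta_{jk}^2\Big)^{1/2}\ \ge\ \tfrac12\overline{\mathcal E}-\mathcal E_{\rm end}-2c .$$

With $N$ evenly spread training points, the conclusions at stationary points acquire an explicit error of order $1/N$. Some such error is necessary. If all degrees are at least $N-1$, the loss decouples into $N$ independent VQE problems.

## IV. Discussion

The two algorithms of Ref. [1] share a guarantee while the gap is open, but they differ at a first-order crossing. Iterative VQE must overshoot by $\sigma/(\mu R)$, and a suitable ansatz needs no more than that. This settles when fertile valleys can exist for this class of crossings. Meta-VQE can still be trapped, but up to the curvature term $c$, a large mean error must show at an end of the training window.

The results have three limits. First, the optimal VQE ansatz is built from knowledge of both phases, and a generic ansatz may stay trapped for longer. Second, Theorem 1 keeps $n/R$ fixed in its first limit. For arbitrarily long rings we cover only translation-symmetric circuits and the Ising models. Third, Theorem 3 constrains where training can stop, but it does not show that training discovers the new phase.

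Theorem 1 also does not apply when the slopes of the two levels differ by a non-extensive amount, as at the Ising critical point simulated in Ref. [1]. Finding the overshoot there, and for general quantum models in higher dimensions, remains open.

## Appendix A: Preliminaries

Distances between states are in trace norm, and $J=\|h\|$. We use three facts.

**(F1)** Pure translation-invariant states cluster: correlations between two local observables vanish as their separation grows [13]. Block averages of $v$ therefore have vanishing variance in each phase. Their limits differ, so $\omega_a$ and $\omega_b$ are inequivalent, and the direct sum of their GNS representations has commutant $\mathbb C^2$. It follows that any state dominated by a multiple of $\omega_a+\omega_b$ is a mixture of the two [13, Thm. 2.3.19].

**(F2)** In any state, the bonds inside an interval have total energy at least $-J$. Otherwise, repeating the marginal periodically and averaging over translations would give a negative energy per site.

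**(F3)** For every finite-dimensional state $\tau_{ABY}$ there is a channel $\mathcal R:B\to BY$ with $\|\mathcal R(\tau_{AB})-\tau_{ABY}\|_1\le2\sqrt{I(A:Y|B)_\tau}$ [14].

We also need to correct a marginal exactly. The operator $G$ below is due to Datta and Renner [15].

**Lemma 1.** *If $\|\rho_0-\rho_1\|_1\le2\delta\le 2$, there is a channel that maps $\rho_0$ to $\rho_1$ and moves every extension of $\rho_0$ by at most $2\sqrt{2\delta}$.*

*Proof.* Let $D$ be the positive part of $\rho_0-\rho_1$, so that $\operatorname{tr}D\le\delta$ and $\rho_0\le\rho_1+D$. Put $G=\rho_1^{1/2}(\rho_1+D)^{-1/2}$, with the inverse taken on the support. Then $G^\dagger G\le1$ and $G\rho_0G^\dagger\le\rho_1$. Let $\xi$ be $\rho_1-G\rho_0G^\dagger$ normalized to a state, or any state if this difference is zero. The channel

$$X\mapsto GXG^\dagger+\operatorname{tr}[(1-G^\dagger G)X]\,\xi$$

maps $\rho_0$ to $\rho_1$. With $\bar G=(G+G^\dagger)/2\le1$,

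$$1-\operatorname{tr}\bar G\rho_0\le\operatorname{tr}(1-\bar G)(\rho_1+D)=1+\operatorname{tr}D-\operatorname{tr}\rho_1^{1/2}(\rho_1+D)^{1/2}\le\delta .$$

A purification of $\rho_0$ thus has fidelity at least $|\operatorname{tr}G\rho_0|^2\ge1-2\delta$ with its image. This gives the bound for purifications, and hence for all extensions. ∎

## Appendix B: The barrier of the VQE loss

Write $\nu_+=\max(\nu,0)$.

**Theorem 1 (Formal).** *Consider a first-order crossing. Fix an integer $\Lambda\ge4$ and $\epsilon>0$, and let $n=\Lambda R$. For all sufficiently large $R$:*

*(i) Every state of reach $R$ satisfies*
$$\langle H_0\rangle\ge\sigma\big[g(\nu_+)-3\nu_+/\Lambda\big]-\epsilon .$$
*If $\langle H_0\rangle\le3\sigma$, then also $\nu\ge-\epsilon$.*

*(ii) There is an ansatz of reach $R$ with $K=\Lambda+1$ parameters for which $\langle H_0\rangle$ and $\nu$ are affine in each $p_j=\sin^2\theta_j$, and*
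$$\Big|\langle H_0\rangle-\sigma\sum_{j\in\mathbb Z_K}p_j(1-p_{j+1})\Big|\le\epsilon,\qquad\Big|\nu-\frac\Lambda K\sum_jp_j\Big|\le\epsilon .$$
*If both phases are matrix product states, its depth can be taken at most $R/2$.*

**Corollary.** *Assume $\sigma>0$. Fix $\Lambda$ and $t\ge0$, and let $R\to\infty$.*

*(a) Suppose $\gamma=1-t-3/\Lambda>0$. Every state of reach $R$ with $\nu=2\gamma$ has loss at least $\sigma\gamma^2-o(1)$ for $0\le x\le tx_*$. Fix $c_0<\sigma\gamma^2$, and start a descending run at $x=0$ with $\nu<2\gamma$ and loss at most $c_0$. While $x\le tx_*$, the run keeps $\nu<2\gamma$ and has loss at least $-o(1)$. The ground energy at $tx_*$ is at most $-\sigma t\Lambda+o(1)$.*

*(b) Put $t'=t\Lambda/(\Lambda+1)$, and take the ansatz of (ii) at $x=tx_*$. If $t'\le1$, some path from all $p_j=0$ to all $p_j=1$ has loss at most $\sigma(1-t')^2+o(1)$. If $t'>1$, the loss is strictly decreasing in every $p_j$.*

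### 1. The cost of changing phase

The first lemma shows that Definition 3 accounts for every way of passing between the phases. It bounds a conditional mutual information by weak monotonicity and then fills a hole by a recovery map, as in Ref. [16].

**Lemma 2.** *For every $\epsilon>0$ there are $k$ and $\eta\in(0,1]$ with the following property. Let $m\ge2k+2$, and let $\tau$ be a state on $[-k,m+k+1]$. Suppose its joint marginal on $[-k,k+1]$ and $[m-k,m+k+1]$ is within $\eta$ of $\omega_\alpha\otimes\omega_\beta$. Then*
$$\sum_{i=1}^m\tau(h_i)\ge\sigma_{\alpha\beta}-\epsilon .$$

*Proof.* Divide the interval, from left to right, into

$$C_1=[-k,-1],\quad A_1=\{0\},\quad B_1=[1,k],\quad Y=[k+1,m-k],$$
$$B_2=[m-k+1,m],\quad A_2=\{m+1\},\quad C_2=[m+2,m+k+1].$$

Set $A=A_1A_2$ and $B=B_1B_2$. The chain rule, strong subadditivity and weak monotonicity give

$$I(A:Y|B)=I(A_1:Y|B)+I(A_2:Y|A_1B)\le\sum_{r=1,2}\big[S(A_r|B_r)+S(A_r|C_r)\big].$$

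If the end marginals are exact, each conditional entropy on the right equals $S_{k+1}-S_k$, where $S_k$ is the entropy of $k$ consecutive sites in the relevant phase. These increments decrease to the entropy per site, which is zero. Given $\zeta\in(0,1)$, we can therefore choose $k$, and then $\eta\le\zeta$, so that $2\sqrt{I(A:Y|B)}\le\zeta$. Neither choice depends on $m$.

Take the state $\omega_{\alpha|\beta}$, translated so that its cut lies inside $Y$. Its marginal on $AB$ is within $\eta$ of $\tau_{AB}$. Discard $Y$ and apply the channel of (F3). The marginal on $ABY$ is now within $2\zeta$ of that of $\tau$.

Next apply Lemma 1 on $BY=[1,m]$, making the marginal there exactly that of $\tau$. The marginal on $ABY$ stays within $\zeta'=2\zeta+2\sqrt{2\zeta}$ of that of $\tau$.

Altogether we have applied a channel on $[1,m]$. Bonds $1,\dots,m-1$ have the same energies as in $\tau$. Bonds $0$ and $m$ differ from their values in $\tau$ by at most $J\zeta'$ each, and all other bonds have energy zero. Since $|\tau(h_0)|\le J\zeta$,

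$$\sigma_{\alpha\beta}\le\sum_{i=1}^m\tau(h_i)+2J\zeta'+J\zeta .$$

Taking $\zeta$ small proves the claim. ∎

A *patchwork* is a state built as follows. Cut the system into long blocks, and put each block independently in the restriction of $\omega_a$ or $\omega_b$. At each junction, apply a fixed channel that is within $\epsilon$ of optimal in Definition 3. If the blocks are long compared with the supports of these channels, the total energy is the sum of the junction energies.

We say that $\omega_a$ has gap $\Delta$ if $\omega_a(O^\dagger[H_0,O])\ge\Delta\big(\omega_a(O^\dagger O)-|\omega_a(O)|^2\big)$ for all local $O$.

**Lemma 3.** *We have $|\sigma_{\alpha\beta}|\le J$, $\sigma_{aa}=\sigma_{bb}=0$ and $\sigma\ge0$. If $\omega_a$ has gap $\Delta$, then $\sigma\ge\Delta$.*

*Proof.* The identity channel and (F2) give $|\sigma_{\alpha\beta}|\le J$. By clustering, Lemma 2 applies to $\tau=\omega_\alpha$ for large $m$, so $\sigma_{\alpha\alpha}\le0$. A periodic patchwork has nonnegative energy per period, because its translation average does. The patterns $\alpha\alpha\alpha\cdots$ and $abab\cdots$ then give $\sigma_{\alpha\alpha}\ge0$ and $\sigma\ge0$.

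For the last claim, start from $\omega_a$, replace a long interval by $\omega_b$, and apply the two junction channels. This is a local channel, with Kraus operators $O_r$, and its output has energy at most $\sigma+2\epsilon$. Hence

$$\sigma+2\epsilon\ge\sum_r\omega_a(O_r^\dagger[H_0,O_r])\ge\Delta\Big(1-\sum_r|\omega_a(O_r)|^2\Big).$$

The last sum is the fidelity of the output with the GNS vector of $\omega_a$. It tends to zero as the interval grows, because a block average of $v$ distinguishes the two states with vanishing error. ∎

### 2. Low-energy states are locally mixtures of the phases

Let $W_y=[y-\ell,y+\ell+1]$. Given a state on the ring, call $y$ *good* if the marginal on $W_y$ is within $\delta$ of $(1-p)\omega_a+p\,\omega_b$ for some $p\in[0,1]$. Fix one such value and call it $p(y)$. At bad sites, set $p(y)=0$.

**Lemma 4.** *Fix $\ell$ and $\delta>0$. The fraction of bad sites tends to zero as $n\to\infty$, uniformly over states with $\langle H_0\rangle\le3\sigma$.*

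*Proof.* Suppose not. The density matrices on $W_0$ at distance at least $\delta$ from all mixtures form a compact set. Cover it by finitely many closed balls that contain no mixture. Along a sequence of states with $n\to\infty$, a fraction at least $\kappa>0$ of the sites have their translated marginal in one fixed ball.

Let $\varphi_n$ be the average of the translates of the state over these sites, and $\bar\rho_n$ the average over all sites. Then $\kappa\varphi_n\le\bar\rho_n$. Along a subsequence both converge on local observables, to states of the infinite chain with $\kappa\varphi\le\bar\omega$.

The state $\bar\omega$ is translation invariant and has $\bar\omega(h)\le0$, so it is a mixture of the phases. By (F1), so is $\varphi$. But the marginal of $\varphi$ lies in the chosen ball by convexity, which is a contradiction. ∎

### 3. Proof of part (i)

We may assume $\langle H_0\rangle\le3\sigma$, since $g\le1$. We prove the claims with errors $O(\epsilon)$, where the constants depend only on the model and $\Lambda$. Take $k$ and $\eta$ from Lemma 2, and set $\delta=\epsilon\eta/8$.

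**Step 1: a weak measurement of the phase.** Define

$$M_y=-\frac1{\mu(2\ell+1)}\sum_{|i-y|\le\ell}v_i,\qquad T_a=\cos\frac{\pi M_y}2,\qquad T_b=\sin\frac{\pi M_y}2 .$$

The operators $T_a,T_b$ are Kraus operators of a measurement on $W_y$. They satisfy

$$T_aH_0T_a+T_bH_0T_b=\tfrac12\sum_\pm e^{\pm i\pi M_y/2}H_0e^{\mp i\pi M_y/2}.$$

By Taylor's theorem, the measurement changes the energy of any state by at most $\frac{\pi^2}8\|[M_y,[M_y,H_0]]\|$. As in Ref. [17], this is $O(1/\ell)$, because the double commutator has $O(\ell)$ terms of size $O(\ell^{-2})$.

The observable $M_y$ has mean $0$ in $\omega_a$ and mean $1$ in $\omega_b$, and both variances vanish as $\ell\to\infty$. Thus, on $W_y$,

$$\|T_\alpha\omega_\beta T_\alpha-\delta_{\alpha\beta}\,\omega_\beta\|_1\to0 .$$

Fix $\ell\ge k$ so that these norms are at most $\delta$ and the energy change is at most $\epsilon$.

At a good site, the unnormalized states on $W_y$ after outcomes $a$ and $b$ are then within $2\delta$ of $(1-p(y))\omega_a$ and $p(y)\omega_b$. In particular, outcome $b$ has probability within $2\delta$ of $p(y)$. An outcome $\alpha$ of probability at least $\epsilon$ leaves $W_y$ within $4\delta/\epsilon=\eta/2$ of $\omega_\alpha$.

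**Step 2: counting walls.** Put $R'=R+2\ell+1$. Let $y_0,\dots,y_r$, with $r\ge1$, be good sites in cyclic order at mutual distances at least $R'$. There are at most $\Lambda$ of them. Writing $p_j=p(y_j)$ with cyclic indices, we claim

$$\langle H_0\rangle\ge\sigma\sum_{j=0}^rp_j(1-p_{j+1})-O(\epsilon). \tag{2}$$

Measure at all these sites, which changes the energy by at most $\Lambda\epsilon$. The windows of two consecutive sites $y,y'$ are at distance at least $R$, so they are in a product state. Their outcomes $\alpha,\beta$ are therefore independent, and conditioning on them leaves the two windows in a product state.

If both outcomes have probability at least $\epsilon$, Lemma 2 applies to the conditional state on $[y-k,y'+k+1]$. This interval does not overlap itself, since $R'\ge2k+2$. The bonds $y+1,\dots,y'$ then have conditional energy at least $\sigma_{\alpha\beta}-\epsilon$.

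The other pairs of outcomes have total probability at most $2\epsilon$. For them, (F2) gives conditional energy at least $-J\ge\sigma_{\alpha\beta}-2J$.

Average over outcomes and sum over arcs. Since $\sigma_{aa}=\sigma_{bb}=0$,

$$\langle H_0\rangle\ge\sum_j\big[\sigma_{ab}(1-p_j)p_{j+1}+\sigma_{ba}\,p_j(1-p_{j+1})\big]-O(\epsilon).$$

The cyclic sums $\sum_j(1-p_j)p_{j+1}$ and $\sum_jp_j(1-p_{j+1})$ are equal, which proves (2).

**Step 3: choosing the sites.** At a good site, $-\langle v_y\rangle/\mu=p(y)+O(\delta)$. By Lemma 4, for large $R$,

$$\frac1{R'}\sum_yp(y)=\nu+O(\epsilon).$$

In particular, $\nu\ge-O(\epsilon)$.

Let $u(y)=\frac1{R'}\sum_{|z-y|<R'}p(z)$. The ring average of the nonnegative function $p+u$ is at most $3\nu/\Lambda+O(\epsilon)$. Almost all sites are good, so some good site $y_0$ has

$$p(y_0)+u(y_0)\le3\nu/\Lambda+O(\epsilon).$$

The sites at distance at least $R'$ from $y_0$ form an arc. Split it into $R'$ progressions of step $R'$. Among the progressions containing a good site, choose one with the largest sum of $p$, and let $y_1,\dots,y_r$ be its good sites. Then

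$$s:=\sum_{j=1}^rp_j\ge\nu-u(y_0)-O(\epsilon).$$

Let $\hat p$ be the largest of $p_1,\dots,p_r$. In each product $p_jp_{j+1}$, bound the factor nearer to a fixed maximizing index by $\hat p$. Since $\hat p\le1$, this gives

$$\sum_{j=1}^{r-1}p_jp_{j+1}\le\hat p\,(s-\hat p)\le s-g(s).$$

The cyclic sum in (2) is therefore

$$p_0+s-p_0(p_1+p_r)-\sum_{j=1}^{r-1}p_jp_{j+1}\ge g(s)-p_0 .$$

The function $g$ is nondecreasing and 1-Lipschitz, so

$$g(s)-p_0\ge g(\nu_+)-u(y_0)-p(y_0)-O(\epsilon)\ge g(\nu_+)-3\nu_+/\Lambda-O(\epsilon).$$

Together with (2), this proves (i). ∎

### 4. Proof of part (ii)

Cut the ring into $K$ blocks whose lengths are within $1$ of $n/K$. In block $j$, rotate a control ancilla from $|0\rangle$ by $e^{-i\theta_jY}$. A fixed unitary on the block copies the control bit to both ends of the block. According to that bit, it also prepares a purification of the restriction of $\omega_a$ or $\omega_b$. At each junction, apply a unitary dilation of the junction channel selected by the two adjacent bits.

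The junction supports do not grow with $R$, so the reach is $n/K+O(1)\le R$. After the ancillas are traced out, the state is a mixture of patchworks in which block $j$ is in phase $b$ independently with probability $p_j$.

A patchwork has $\langle H_0\rangle$ equal to $\sigma$ times its number of $b|a$ junctions, up to $K\epsilon$. It has $\langle H_1\rangle$ equal to $-\mu n/K$ times its number of $b$ blocks, up to a constant independent of $R$. Averaging and rescaling $\epsilon$ gives the two estimates.

For the depth claim, copy each control from the center of its block to all sites of the block. This takes $n/(2K)+O(1)$ layers, which leaves a fixed fraction of $R$ layers unused. Divide each block into a bounded number of segments. If the phases are matrix product states, the segments can be prepared in parallel, each sequentially, in depth proportional to their length. Short enough segments fit into the unused layers. Finally, join the segments by the $\alpha|\alpha$ junction channels. These take bounded depth, and each costs at most $\epsilon$ because $\sigma_{\alpha\alpha}=0$. ∎

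### 5. Proof of the corollary

(a) For $\nu\le2\gamma$ and $0\le x\le tx_*$, part (i) gives

$$\mathcal L\ge\sigma(\gamma\nu_+-\nu_+^2/4)-o(1).$$

This is at least $-o(1)$ throughout, and at least $\sigma\gamma^2-o(1)$ at $\nu=2\gamma$.

While $\nu\le2\gamma$ and $\mathcal L\le\sigma$, we have $\langle H_0\rangle\le3\sigma$, and hence $\nu\ge-o(1)$. All increments of $x$ together therefore raise the loss by at most $o(1)$. The loss stays below $c_0+o(1)$, so by continuity $\nu$ cannot reach $2\gamma$. The bound on the ground energy follows from (ii) with all $p_j=1$.

(b) The errors in (ii) are affine in each $p_j\in[0,1]$, so their partial derivatives are also small. Thus

$$\partial\mathcal L/\partial p_j=\sigma(1-t'-p_{j-1}-p_{j+1})+o(1),$$

which is negative if $t'>1$.

If $t'\le1$, first raise $p_1=p_2=p$ from $0$ to $1$. The loss is $\sigma[2p(1-t')-p^2]+o(1)\le\sigma(1-t')^2+o(1)$. Then raise $p_3,p_4,\dots$ in turn. Each has a neighbor equal to $1$, so the loss rises by at most $o(1)$. ∎

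## Appendix C: Ising models

Measure all qubits in the $Z$ basis, and let $S$ be the set of flipped spins. The loss is $\mathbb E\,[\,|\partial S|-x|S|\,]$, where $\partial S$ is the edge boundary of $S$.

*Proof of Theorem 2, part 1.* Split the ring into $2L$ progressions of step $2L$. Let $\Phi$ be the largest sum of flip probabilities over one progression, and let $p_1,\dots,p_K$ be the probabilities on a maximizing progression. Then $\langle Q\rangle\le2L\Phi$.

Consecutive spins of the progression are independent, and each disagreement forces a wall between them. Hence

$$\mathbb E|\partial S|\ge2\sum_jp_j(1-p_{j+1})\ge2\Phi-\Phi^2/2 .$$

The last step is the Motzkin–Straus bound [18]: for nonnegative weights on a triangle-free graph, $\sum_{\rm edges}p_ip_j\le(\sum_ip_i)^2/4$. It applies to the cycle because $K\ge4$.

The loss is thus at least $2(1-Lx)\Phi-\Phi^2/2$. Along any path, $\Phi$ moves continuously from $0$ to $K$. If $Lx<1$, it passes through $2(1-Lx)$, where the loss is at least $2(1-Lx)^2$.

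For the converse, use $K$ blocks of length $2L$. One layer creates $\cos\theta_j|00\rangle+\sin\theta_j|11\rangle$ at the center of block $j$, and $L-1$ layers of CNOTs spread it over the block. The loss is exactly

$$2\sum_jp_j(1-p_{j+1})-2Lx\sum_jp_j .$$

The path from Appendix B.5 attains the bound. ∎

*Proof of Theorem 2, part 2.* Put $L'=L+1$ and $\kappa=(2+\sqrt2)/L'$. Call two sites *far* if their lattice distance exceeds $2L$. Far spins are independent.

Suppose first that $S$ contains no far pair. It then lifts isometrically to the plane, where $i+j$ and $i-j$ each vary by at most $2L$ on $S$. The unit squares centered on $S$ therefore lie in a diamond of radius $L'$.

If $S$ meets $2u$ columns and $2u'$ rows, then $|\partial S|\ge4(u+u')$. The sections of the diamond are nested centered intervals. Moving the occupied rows, and then the occupied columns, to the center shows that $|S|$ is at most the area shared by the diamond and a centered $2u\times2u'$ rectangle. Truncating $u$ and $u'$ at $L'$ does not change this area. With $z=u+u'$ after truncation,

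$$|S|\le4uu'-2(z-L')_+^2\le z^2-2(z-L')_+^2\le(4-2\sqrt2)L'z .$$

Hence $|\partial S|\ge\kappa|S|$.

For general $S$, let $F$ count the ordered far pairs in $S$, and let $V$ be the number of sites within distance $2L$ of a given site. If $F>0$, then $|S|\le VF$. This is clear for $|S|\le V$, and otherwise every site of $S$ has a far partner. So $|\partial S|\ge\kappa(|S|-VF)$ in all cases.

Independence gives $\mathbb EF\le\langle Q\rangle^2$, and therefore

$$\mathcal L\ge(\kappa-x)\langle Q\rangle-\kappa V\langle Q\rangle^2 .$$

By continuity of $\langle Q\rangle$ along a path, $B_L(x)\ge(\kappa-x)^2/(4\kappa V)$ for $x<\kappa$.

For the converse we may assume that $L$ is large. For bounded $L$, a large $C$ forces $x\ge4$, and then single spin flips never raise the energy.

Put $r=L-5$ and consider the octagon

$$\mathcal O=\{(i,j):|i|+|j|\le r,\ \ |i|,|j|\le r/\sqrt2\}.$$

It has $|\partial\mathcal O|=4\sqrt2L+O(1)$ and $|\mathcal O|=(4\sqrt2-4)L^2+O(L)$. For large $C$, its energy $e_{\mathcal O}=|\partial\mathcal O|-x|\mathcal O|$ is at most $-2$.

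Rotate the central qubit by $\theta$, and copy it by CNOTs along the central row and then along the columns of $\mathcal O$. Site $(i,j)$ is reached by layer $|i|+|j|+4\le L-1$. The loss is $e_{\mathcal O}\sin^2\theta\le0$.

Once $\theta=\pi/2$, use the last layer to rotate the remaining spins one at a time. During each rotation the loss moves monotonically between two classical energies. Filling the corners of the octagon does not lengthen its boundary. Next, enlarge the resulting rectangle by complete rows and columns. The first spin of each costs at most $2$, and the others lower the energy. Each complete row or column lowers the energy, because it has at least $\sqrt2L-O(1)$ spins. The loss therefore never exceeds $e_{\mathcal O}+2\le0$. ∎

## Appendix D: Stationary points of the Meta-VQE loss

*Proof of Theorem 3.* Let $\rho(x)$ be the prepared state. Put $e(x)=\langle H(x)\rangle_x$ and $d(x)=\operatorname{tr}[\rho'(x)H(x)]$, so that

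$$e'(x)=\langle H_1\rangle_x+d(x). \tag{3}$$

The families $\rho(x+s)$ and $\rho(e^sx)$ belong to the ansatz, with parameters depending smoothly on $s$. Differentiating the loss at $s=0$ shows that $\frac1w\int_Id\,dx$ is a directional derivative of $\mathcal L_{\rm M}$, and that

$$\mathcal D=\frac1w\int_Ix\,d(x)\,dx .$$

At a stationary point $\int_Id\,dx=0$. Integrate (3) and subtract $\int_IE'\,dx=E(x_+)-E(x_-)$, which holds because $E$ is Lipschitz. This proves part 1.

For part 2, let $E_\wedge$ be the approximating function, and define

$$A(\lambda)=c+\frac1w\int_I\big[\langle H(\lambda x)\rangle_x-E_\wedge(\lambda x)\big]\,dx,\qquad0\le\lambda\le3 .$$

This function is affine in $\lambda$, and it is nonnegative by the variational principle. From $2A(2)=A(1)+A(3)$ and $2A(1)=A(0)+A(2)$ we obtain

$$A(1)\le2A(2),\qquad A(2)\le2A(1). \tag{4}$$

By definition, $\overline{\mathcal E}\le A(1)\le\overline{\mathcal E}+2c$. By (3),

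$$\frac{d}{dx}\Big[x\big(e(x)-E_\wedge(x)\big)\Big]=\langle H(2x)\rangle_x-E_\wedge(2x)+x\,d(x).$$

Integrating over $I$ gives

$$\mathcal E_{\rm end}-\mathcal D\le A(2)\le\mathcal E_{\rm end}-\mathcal D+2c .$$

Substituting these bounds into (4) proves part 2. ∎

**Finite training sets.** Divide $I$ into $N$ equal cells and take one training point in each. At a stationary point of the empirical loss, the same two variations show that $d$ and $x\,d$ have sample mean zero. The sample mean of a function differs from its mean over $I$ by at most its total variation divided by $N$. Hence part 1 holds up to an error $w\,\mathrm{TV}(d)/N$, and part 2 holds with $|\mathcal D|\le\mathrm{TV}(x\,d)/N$.

To bound these variations, put $\Gamma_m=\max_I\sum_j|f_j^{(m)}|$. Then $\|\rho'\|_1\le2\Gamma_1$ and $\|\rho''\|_1\le4\Gamma_1^2+2\Gamma_2$. Both derivatives are traceless, so with $\|\cdot\|_s$ denoting the spectral width,

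$$|d|\le\Gamma_1\|H(x)\|_s,\qquad|d'|\le(2\Gamma_1^2+\Gamma_2)\|H(x)\|_s+\Gamma_1\|H_1\|_s .$$
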